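# Exact Community Recovery in Bipartite Networks with Arbitrary Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions for exact community recovery in the degree-corrected stochastic co-blockmodel deteriorate polynomially with the spread of the degrees, the imbalance of the communities and the condition number of the connectivity matrix. We give a polynomial-time algorithm that needs no separate assumption on these quantities, on the rank, on the number of communities, or on the relative sizes of the two sides. Its failure probability is bounded by an explicit sum with one term for each row node. A lower bound shows that the exponents in this sum are minimax optimal up to absolute constants, for arbitrary degree sequences on both sides. When the community volumes are comparable, the leading eigenvectors of a regularized Laplacian attain the same exponents without a refinement step.

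## 1. Introduction

A bipartite network records links between two kinds of objects, such as customers and products or authors and papers. Community detection groups the objects on one side according to how they link to the other. Such data are usually very uneven: one side may be far larger than the other, and a few nodes have enormous degree while most have very few links.

The standard models are the stochastic co-blockmodel (ScBM) and its degree-corrected version (DCScBM) of Rohe, Qin and Yu (2016). They extend the undirected models of Holland, Laskey and Leinhardt (1983) and Karrer and Newman (2011).

Degree heterogeneity is well studied for undirected networks. Gao et al. (2018) expressed the minimax error as an average of node-wise exponentials. Su, Wang and Zhang (2020) proved strong consistency of Laplacian methods, and Ke and Wang (2022) obtained optimal membership estimates under severe heterogeneity. Liu, Wang and Wang (2026) and Arts (2026) give further exact recovery results. In a bipartite network there is an additional obstacle. The column degrees may be so small that neither the column labels nor their degree parameters can be estimated.

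For ScBM with $n_y$ rows, $n_z\gg n_y$ columns, density $\rho$ and a fixed number of balanced communities, the rows can be recovered once $\rho^2n_yn_z\succeq\log n_y$ (Ndaoud, Sigalla and Tsybakov, 2022; Braun and Tyagi, 2022; Braun, 2023). Lyu, Chen and Gu (2024) allow degree parameters for the rows. Their main theorem assumes comparable degrees, balanced classes and a bounded condition number, and their supplement relaxes these assumptions. The closest work is Qing (2026), which uses the perturbation theory of Cai et al. (2021) to prove exact recovery under ScBM and DCScBM under nine conditions. These contain high powers of the degree ratios, size ratios and condition number, and they exclude logarithmic degree. All of these bipartite results measure the noise by the largest edge probability. Qing asks whether sparser networks and more communities can be handled, and whether a Laplacian method can achieve exact recovery.

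We answer these questions affirmatively. Let $\Omega$ be the mean matrix and $c_j$ the expected degree of column $j$. For $t\ge1$ define the *effective degree*

$$d_i(t)=\sum_j\Omega_{ij}\frac{c_j}{c_j+t}.$$

Suppose that $1/t$ is small compared with the normalized separation of the $K_y$ row communities, and that no single row dominates its community. Theorem 1 then gives exact recovery with failure probability at most $10K_y\sum_ie^{-d_i(t)/t}$, by an algorithm that finds $t$ itself. Theorem 2 gives a lower bound of the same form. Theorem 3 treats a purely spectral method.

Several ingredients are borrowed. Weighting a shared neighbour by its inverse degree goes back to Newman (2001), and diagonal deletion in this setting to Florescu and Perkins (2016). Signal-dependent regularization appears in Dall'Amico, Couillet and Tremblay (2020). The relaxation is that of Xing and Jordan (2003) and Peng and Wei (2007), and our certificate is related to those of Iguchi et al. (2017) and Ling and Strohmer (2020). We use the matrix Laplace transform of Tropp (2012), and leave-one-out and net arguments in the style of Abbe et al. (2020) and Lei (2019).

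Section 2 presents the algorithm and the main theorem. Section 3 contains the lower bound and the spectral method, and Section 4 concludes. The proofs are in the appendices. We report no numerical experiments.

**Notation.** $C$ denotes an absolute constant that may change between occurrences. For scalars, $\preceq,\succeq,\asymp$ hide constants, and $a\gg b$ means $b/a\to0$. For symmetric matrices, $\preceq$ is the Loewner order. We write $\|x\|_M^2=x^\top Mx$, $\|\cdot\|_\infty$ for the largest absolute entry, and $\mathcal P_{\rm off}$ for deletion of the diagonal. Rows are indexed by $i,r$ and columns by $j$. Finally, $N=n_y+n_z$.

## 2. Stochastic Co-Blockmodels

### 2.1 Model and Algorithm

**Definition 1.** A DCScBM has row labels $y_i\in[K_y]$, column labels $z_j\in[K_z]$, a nonnegative $K_y\times K_z$ matrix $B$ with no zero row, and positive degree parameters $\theta_y(i),\theta_z(j)$. All communities are nonempty. The entries of $A\in\{0,1\}^{n_y\times n_z}$ are independent, with means

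$$\Omega_{ij}=\theta_y(i)B_{y_iz_j}\theta_z(j)\le1 .$$

ScBM is the case $\theta_y(i)\theta_z(j)\equiv\rho$.

Write $K=K_y\ge2$. Let $\mathcal C_k$ be the $k$th row community and $\mathbf 1_k$ its indicator. *Exact recovery* means finding this partition. With $c_j=\sum_i\Omega_{ij}$, put

$$w_j=\frac1{c_j+t},\qquad S=\Omega\,\mathrm{diag}(w)\,\Omega^\top,\qquad d=S\mathbf 1,\qquad D=\mathrm{diag}(d),\qquad v_k=\sum_{i\in\mathcal C_k}d_i .$$

Thus $d_i=d_i(t)$ is the effective degree. Define

$$\lambda_t=\min_{k\ne l}\ \min_{0\ne x\in\mathrm{span}(\mathbf 1_k,\mathbf 1_l)}\frac{x^\top Sx}{x^\top Dx},\qquad \gamma_t=\max_i\frac{S_{ii}}{d_i},\qquad \Xi_t=\sum_{i=1}^{n_y}e^{-d_i(t)/t}.$$

The *separation* $\lambda_t$ involves only two communities at a time. The quantity $\gamma_t$ measures the influence of a single row.

**Lemma 1.**

(a) For $i\in\mathcal C_k$, row $i$ of $\Omega$ equals $(d_i/v_k)\mathbf 1_k^\top\Omega$.

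(b) We have $0\le\lambda_t\le1$, and $\lambda_t>0$ if and only if no two rows of $B$ are proportional.

(c) We have $\gamma_t\le\max_{i,j}\Omega_{ij}/c_j\le\max_i\theta_y(i)/\sum_{r:y_r=y_i}\theta_y(r)$.

(d) If $t'\le t$, then $d_i(t')\ge d_i(t)$, $t'\gamma_{t'}\le t\gamma_t$ and $\lambda_{t'}\ge(t'/t)\lambda_t$.

The sample versions use the observed column degrees $\hat c_j=\sum_iA_{ij}$:

$$\hat w_j=\frac1{\hat c_j+t},\qquad W=\mathcal P_{\rm off}\big(A\,\mathrm{diag}(\hat w)A^\top\big),\qquad \hat d=W\mathbf 1,\qquad \hat D=\mathrm{diag}(\hat d),\qquad \hat L=\hat D^{-1/2}W\hat D^{-1/2}.$$

Let $q_i=\hat d_i^{1/2}$. For a labelling $\hat y$ with $K$ nonempty classes, let $\hat v_k$ be the sum of $\hat d_i$ over class $k$. Let $P=P(\hat y)$ be the projector with entries $q_iq_r/\hat v_k$ when $\hat y_i=\hat y_r=k$, and zero otherwise. It belongs to the convex set

$$\mathcal F=\{X\succeq0:\ X_{ir}\ge0\text{ for all }i,r,\ \ Xq=q,\ \ \mathrm{tr}X=K\}.$$

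Let $\hat u_{kl}$ equal $1/\hat v_k$ on class $k$, $-1/\hat v_l$ on class $l$, and zero elsewhere. For $\hat y_i=k\ne l=\hat y_r$, put $\Gamma_{ir}=(W\hat u_{kl})_i/\hat d_i-(W\hat u_{kl})_r/\hat d_r$. Define the certificate

$$\Phi(\hat y)=\min_{i,r:\,\hat y_i\ne\hat y_r}\frac{2\Gamma_{ir}-\hat u_{kl}^\top W\hat u_{kl}}{1/\hat v_k+1/\hat v_l}-\lambda_{\max}\big((I-P)\hat L(I-P)\big).$$

**Lemma 2.** For every such $\hat y$ and every $X\in\mathcal F$,

$$\langle\hat L,P-X\rangle\ge\Phi(\hat y)\,(K-\langle P,X\rangle),$$

and $K-\langle P,X\rangle>0$ unless $X=P$. Consequently $\Phi(\hat y)+\Phi(y')\le0$ whenever $\hat y$ and $y'$ define different partitions.

**Algorithm 1 (normalized cut with diagonal deletion).** The input is $A$ and $K$. The absolute constant $C_1$ is fixed in Appendix A.3. For $t=C_1,2C_1,4C_1,\dots$, up to $n_z$:

1. Form $\hat L$, skipping this $t$ if some $\hat d_i$ is zero.
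2. Maximize $\langle\hat L,X\rangle$ over $X\in\mathcal F$.
3. If the maximizer equals $P(\hat y)$ for some $\hat y$, and $\Phi(\hat y)>C_1/t$, return $\hat y$.

As usual, we treat these $O(\log n_z)$ semidefinite programs as solved exactly.

### 2.2 Exact Recovery Guarantee

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds under any DCScBM. If some $t\ge1$ satisfies

$$t\lambda_t\ge C_0\qquad\text{and}\qquad t\gamma_t\le1,\tag{1}$$

then Algorithm 1 recovers the row communities exactly with probability at least

$$1-10K\sum_{i=1}^{n_y}\exp\Big(-\frac{d_i(t)}{t}\Big).$$

**Remark 1 (on the conditions).** The first condition fixes the scale $t\asymp1/\lambda_t$. The second holds if no row carries more than a fraction $1/t$ of its community's total $\theta_y$. Imbalance by itself costs nothing. For example, if $\mathbf 1_k^\top S\mathbf 1_k\ge\frac23v_k$ for all $k$, then Gershgorin's theorem gives $\lambda_t\ge1/3$, whatever the number and sizes of the communities.

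**Corollary 1.** Suppose that $K_z\ge2$, that $B$ has no zero column, and that (1) holds for $\Omega^\top$. Then Algorithm 1 applied to $A^\top$ recovers the column communities, with the corresponding probability bound.

No relation between $K_y$ and $K_z$ is needed. Contrary to Remark 2 of Qing (2026), the columns can therefore be recoverable when $K_y<K_z$. An example is $B=\left(\begin{smallmatrix}1&0&1\\0&1&1\end{smallmatrix}\right)$, by Corollary 2 below applied to $A^\top$.

For a comparison with Qing (2026), let $B\in[0,1]^{K\times K_z}$ have rank $K$, least singular value $\sigma_B$ and condition number $\kappa_B$. We use the following notation from that paper.

- $n^y_{\min},n^z_{\min}$ are the smallest community sizes, and $\beta_y=Kn^y_{\min}/n_y$.
- $\tau_y,\tau_z$ are the ratios of largest to smallest community size, and $\eta_y,\eta_z$ are the same ratios for $\theta_y,\theta_z$.
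- $\theta_{\min},\theta_{\max}$ are the extremes of $\theta_y(i)\theta_z(j)$.
- $\mu$ is the incoherence parameter. We use only $\mu\ge n_yn_z\|\Omega\|_\infty^2/\|\Omega\|_F^2$ and $\mu\ge1/\beta_y$. The latter holds because the squared row norms of the left singular matrix sum to one on each community.

Put $\sigma=\theta_{\min}\sigma_B(n^y_{\min}n^z_{\min})^{1/2}$ and $\kappa=\kappa_B\eta_y\eta_z\sqrt{\tau_y\tau_z}$. The last three of the nine conditions in Qing's Theorem 2 then read

$$n^y_{\min}\gg\kappa^4\eta_y^3\sqrt{\tau_y\beta_y\mu},\tag{2}$$

$$\sigma^2\gg\kappa^2\eta_y\sqrt{\tau_y\beta_y\mu}\;\theta_{\max}\sqrt{n_yn_z}\log N,\qquad \sigma^2\gg\kappa^6\eta_y^2\tau_y\beta_y\mu\,\theta_{\max}n_y\log N.\tag{3}$$

Qing's Theorem 1 uses the same three conditions with $\eta_y=\eta_z=1$.

**Proposition 1.** Suppose that (3) holds, and that (2) holds with its right side multiplied by $\sqrt K$. Then some $t$ satisfies (1) and $\min_id_i(t)/t\gg\log N$.

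For bounded $K$, Theorem 1 thus covers every model covered by those two theorems. For growing $K$ it does so apart from the factor $\sqrt K$ in the size requirement (2). The converse is far from true. Condition (2) alone forces $\eta_y^7\eta_z^4\ll n_y$, whereas (1) does not restrict $\eta_y$ or $\eta_z$.

### 2.3 Implications in the Balanced Regime

**Corollary 2.** Consider ScBM with $\tau_y,\tau_z=O(1)$. Suppose that all row sums of $B$ are of order $a_y$ and all column sums are of order $a_z$. Let $\Delta_B$ be the least second singular value of a two-row submatrix of $B$, and put

$$s^2=\frac{\Delta_B^2}{a_ya_z},\qquad \bar d_y=\frac{\rho a_yn_z}{K_z},\qquad \bar d_z=\frac{\rho a_zn_y}{K_y}.$$

There is a constant $C'$, depending only on the implied constants, such that Algorithm 1 succeeds with probability at least $1-n_y^{-10}$ whenever

$$s^2\bar d_z\ge C'\rho\|B\|_\infty\qquad\text{and}\qquad s^2\bar d_y\min\{1,s^2\bar d_z\}\ge C'\log n_y .$$

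For fixed $B$ and $n_z\gg n_y$, this reproduces the known sparsity level quoted in the introduction. Now let $n_y\asymp n_z\asymp n$ and $K_y=K_z=K$.

(i) If $a_y,a_z,\sigma_B\asymp1$, then $\rho n\succeq K\log n$ suffices. This order is necessary, since below it some rows are isolated. In contrast, (3) requires $\rho n\gg K^3\log n$. Indeed $\mu\succeq K$ here, because

$$\|\Omega\|\ge\frac{\mathbf 1^\top\Omega\mathbf 1}{\sqrt{n_yn_z}}\ge\frac{\|\Omega\|_F}{\sqrt\mu}\ge\sqrt{K/\mu}\;\sigma_K(\Omega).$$

(ii) If $B$ has fixed, distinct, positive diagonal and off-diagonal values, then $\rho n\succeq K^2\log n$ suffices. Here $\kappa_B\asymp K$, so (3) requires $\rho n\gg K^8\log n$.

## 3. Degree-Corrected Stochastic Co-Blockmodels: Limits and a Spectral Method

### 3.1 A Matching Lower Bound

Take any DCScBM with mean $\bar\Omega$, entries $\bar\Omega_{ij}\le1/2$, column sums $\bar c_j$, and at least three nodes in each row community. Fix $s\in(0,1/2]$. Draw independent uniform signs $\xi_i,\zeta_j$, and generate $A$ with means

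$$\Omega_{ij}=\bar\Omega_{ij}(1+s\xi_i\zeta_j).$$

Given the signs, this *split model* is a DCScBM with the same degree parameters and with row labels $(y_i,\xi_i)$. Put

$$J_i=s^2\sum_j\bar\Omega_{ij}\min\{1,s^2\bar c_j\}.$$

Then $J_i\asymp d_i(t)/t$ for $t\asymp s^{-2}$.

**Theorem 2.** In the split model, every estimator fails to recover the row partition with probability at least

$$\min\Big\{\frac12,\ \frac14\sum_ie^{-256J_i}\Big\}.$$

This holds even if the estimator knows $\bar\Omega$, $y$ and $s$.

**Corollary 3.** Let the base model have connectivity matrix $I_R$, with arbitrary community sizes and degree parameters. Suppose that $\pi:=\max_i\theta_y(i)/\sum_{r:y_r=y_i}\theta_y(r)\le s^2/C$. Then the smallest achievable failure probability $p^*$ in the split model satisfies

$$\min\Big\{\frac12,\frac14\sum_ie^{-256J_i}\Big\}\le p^*\le CR\Big(\sum_ie^{-J_i/C}+e^{-1/(8\pi)}\Big).$$

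Algorithm 1 with $K=2R$ attains the upper bound.

For bounded $R$ and $\pi\to0$, exact recovery is therefore possible if $\sum_ie^{-J_i/C}\to0$, and only if $\sum_ie^{-256J_i}\to0$. This holds for arbitrary degree sequences and every ratio $n_z/n_y$. For growing $R$, the factor $R$ is absorbed into the exponents once $\min_iJ_i$ and $1/\pi$ exceed a large multiple of $\log R$.

### 3.2 A Spectral Algorithm and Its Guarantee

**Algorithm 2.** The input is $A$, $K$ and $t$.

1. Let $\hat U$ contain orthonormal eigenvectors of $\hat L$ for its $K$ largest eigenvalues.
2. Divide the rows of $\hat D^{-1/2}\hat U$ into $K$ groups by single linkage.

Let $v=\sum_kv_k$ and $\nu=\min_kv_k/v$. Let $\lambda_t^*$ be the minimum of $x^\top Sx/x^\top Dx$ over all nonzero $x$ that are constant on communities.

**Theorem 3.** There is an absolute constant $C_2$ such that the following holds under any DCScBM. If

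$$t\lambda_t^*\ge C_2/\nu^2\qquad\text{and}\qquad\max_id_i/v\le(\nu/t)^2,$$

then Algorithm 2 recovers the row communities exactly with probability at least $1-3\cdot5^K\,\Xi_t$.

If $\nu$ and $\lambda_t^*$ are bounded below, then $t$ can be constant and effective degrees of order $\log n_y$ suffice. The same network may contain rows carrying a small constant fraction of the total volume, and columns of vanishing expected degree.

## 4. Conclusion

Under DCScBM, exact recovery is governed by the node-wise exponents $d_i(t)/t$, with $t$ the inverse separation. A semidefinite program attains them under (1) alone. Laplacian eigenvectors attain them when the volumes are comparable and no row is too large.

Our guarantees concern new algorithms. We have not analysed the unnormalized algorithms of Qing (2026), or the method of Rohe, Qin and Yu (2016), which keeps the diagonal. The constants in the exponents are not sharp, and optimality holds in the minimax sense of Corollary 3 rather than for every $B$. In particular, case (ii) of Section 2.3 may lose a logarithmic factor, since $\rho n\succeq K^2+K\log n$ suffices in its undirected analogue (Chen and Xu, 2016).

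## Appendix A. Technical proofs for Section 2

We use three standard facts.

*Row sums.* If $M$ is symmetric and $\sum_r|M_{ir}|\le b_i$ for all $i$, then $\pm M\preceq\mathrm{diag}(b)$.

*Bernstein's inequality.* Suppose that independent summands are bounded by $M$ in absolute value and have total second moment at most $V$. With probability at least $1-2e^{-u}$, their sum is within $\sqrt{2Vu}+2Mu$ of its mean.

*Matrix Laplace transform.* For fixed symmetric $M$ and random symmetric $X$, we have $\mathbb E\,\mathrm{tr}\exp(M+X)\le\mathrm{tr}\exp(M+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Iterate this bound, then use $\log M\preceq M-I$ and Markov's inequality. For independent bounded symmetric $X_j$, this gives

$$\mathbb P\Big(\sum_jX_j\not\preceq\sum_j\mathbb E(e^{X_j}-I)+D/t\Big)\le\mathrm{tr}\,e^{-D/t}=\Xi_t.\tag{4}$$

The matrices in (4) are not normalized, which is why the bound has one term for each node.

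### A.1 Proof of Lemma 1

The rows of $\Omega$ in $\mathcal C_k$ are the multiples $\theta_y(i)$ of one vector. Hence $d_i/v_k=\theta_y(i)/\sum_{r\in\mathcal C_k}\theta_y(r)$, which gives (a). The row-sum bound gives $0\preceq S\preceq D$. Since $x^\top Sx=0$ exactly when $\Omega^\top x=0$, part (b) follows. For (c), compare $S_{ii}=\sum_jw_j\Omega_{ij}^2$ with $d_i=\sum_jw_j\Omega_{ij}c_j$ and use (a). Part (d) follows from $1\le w_j(t')/w_j(t)\le t/t'$. ∎

Put $p_k=\mathbf 1_k/v_k$, and let $\bar x$ equal $p_k^\top Dx$ on $\mathcal C_k$. For $i\in\mathcal C_k$, part (a) gives

$$(Sx)_i=d_i\,p_k^\top Sx,\qquad \Omega_{ij}\le d_ic_j/v_k,\qquad Sx=S\bar x.\tag{5}$$

### A.2 Proof of Lemma 2

Write $k=\hat y_i$, $l=\hat y_r$ and $m_{ir}=q_iX_{ir}q_r\ge0$. Since $\sum_rm_{ir}=\hat d_i$,

$$K-\langle P,X\rangle=\frac12\sum_{i,r:\,k\ne l}m_{ir}\Big(\frac1{\hat v_k}+\frac1{\hat v_l}\Big).\tag{6}$$

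Define

$$\psi_{il}=\frac{\sum_{r':\hat y_{r'}=l}W_{ir'}}{\hat d_i\hat v_l},\qquad \bar\psi_{kl}=\sum_{i':\hat y_{i'}=k}\frac{\hat d_{i'}}{\hat v_k}\psi_{i'l}.$$

The matrix $M=\hat LP+P\hat L-P\hat LP$ has entries $q_iq_rh_{ir}$, where $h_{ir}=\psi_{il}+\psi_{rk}-\bar\psi_{kl}$. The quantity $\frac12(h_{ii}+h_{rr})-h_{ir}$ vanishes when $k=l$. Otherwise it equals $\Gamma_{ir}-\frac12\hat u_{kl}^\top W\hat u_{kl}$. Since $\sum_{i,r}m_{ir}h_{ii}=\sum_i\hat d_ih_{ii}$ does not depend on $X$,

$$\langle M,P-X\rangle=\sum_{i,r:\,k\ne l}m_{ir}\big(\Gamma_{ir}-\tfrac12\hat u_{kl}^\top W\hat u_{kl}\big).$$

The remainder $\hat L-M=(I-P)\hat L(I-P)$ is orthogonal to $P$. Its inner product with $X$ is at most its largest eigenvalue times $\mathrm{tr}((I-P)X)=K-\langle P,X\rangle$. Together with (6), this proves the inequality.

If (6) vanishes, then $X$ is block diagonal. Also $\mathrm{tr}((I-P)X)=0$, so $X=PXP$. The constraint $Xq=q$ then forces $X=P$. For the last claim, add the inequalities for the two partitions. ∎

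### A.3 Proof of Theorem 1

**Step 1: one scale.** We show that, for a large enough absolute constant $C_1$, every $t\ge C_1$ with $t\gamma_t\le1$ satisfies

$$\mathbb P\big(\min_i\hat d_i>0\text{ and }\Phi(y)\ge\lambda_t/4-C_1/t\big)\ge1-5K\Xi_t.\tag{7}$$

Put $\epsilon=t^{-1/2}$ and $E=W-S$. Apply Lemma 3 below. Apply Lemma 4 to each $i\in\mathcal C_k$, with the $2K-1$ vectors $p_l$ for $l\in[K]$ and $p_k-p_l$ for $l\ne k$. All conclusions hold outside an event of probability $(4K+2)\Xi_t\le5K\Xi_t$. In particular, $|\hat d_i/d_i-1|\le C\epsilon\le1/4$.

*The eigenvalue term.* A vector in the range of $I-P(y)$ has the form $\hat D^{1/2}x$, where $\sum_{i\in\mathcal C_k}\hat d_ix_i=0$ for all $k$. By (5) and Cauchy–Schwarz,

$$x^\top Sx\le\bar x^\top D\bar x=\sum_k\frac1{v_k}\Big(\sum_{i\in\mathcal C_k}(d_i-\hat d_i)x_i\Big)^2\le C\epsilon^2x^\top Dx .$$

Lemma 3 now gives $x^\top Wx\le(C/t)\,x^\top\hat Dx$. So the eigenvalue term in $\Phi(y)$ is at most $C/t$.

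*The margins.* Fix $i\in\mathcal C_k$ and $r\in\mathcal C_l$ with $k\ne l$. Put

$$u=p_k-p_l,\qquad b=\frac1{v_k}+\frac1{v_l}=u^\top Du,\qquad \omega=\epsilon\|u\|_S\sqrt b+\epsilon^2b .$$

Then $\hat u:=\hat u_{kl}=u+a_kp_k-a_lp_l$ with $|a_k|,|a_l|\le C\epsilon$. Since $\|p_k\|_S,\|p_l\|_S\le\sqrt b$, we have $\|\hat u-u\|_S\le C\epsilon\sqrt b$.

Lemma 4 gives $|(Eu)_i|\le Cd_i\omega$ and $|(Ep_k)_i|+|(Ep_l)_i|\le Cd_i\epsilon b$. Hence $|(E\hat u)_i|\le Cd_i\omega$. Moreover,

$$|d_i/\hat d_i-1|\,|p_k^\top S\hat u|\le C\epsilon\sqrt b\,\|\hat u\|_S\le C\omega .$$

By (5), it follows that $|(W\hat u)_i/\hat d_i-p_k^\top S\hat u|\le C\omega$. The same holds for $r$, with $p_l$ in place of $p_k$. Subtracting, and using $|u^\top S(\hat u-u)|\le C\omega$, we obtain

$$\big|\Gamma_{ir}-\|u\|_S^2\big|\le C\omega .$$

The number $\hat u^\top W\hat u$ is the average of the $\Gamma_{ir}$ with weights $\hat d_i\hat d_r/(\hat v_k\hat v_l)$, so it obeys the same bound. Therefore

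$$2\Gamma_{ir}-\hat u^\top W\hat u\ge\|u\|_S^2-C\omega\ge\tfrac12\|u\|_S^2-C\epsilon^2b .$$

Finally, $\|u\|_S^2\ge\lambda_tb$, and $1/\hat v_k+1/\hat v_l\in[\frac45b,\frac43b]$. This proves (7).

**Step 2: the choice of scale.** Take $C_0=48C_1$, and let $t$ satisfy (1). Then $t\ge C_0$. We may assume $d_i(t)\ge t$ for all $i$, since otherwise the claim is trivial. In particular, $t\le n_z$.

Let $t_1\in(t/2,t]$ be a scale used by the algorithm. By Lemma 1(d), every scale $t'=2^{-a}t_1$ satisfies $t'\gamma_{t'}\le1$ and $d_i(t')/t'\ge2^ad_i(t)/t$. Hence $\sum_{t'\le t_1}\Xi_{t'}\le2\Xi_t$. So the event in (7) holds at all these scales with probability at least $1-10K\Xi_t$.

On this event, $\Phi(y)\ge-C_1/t'$ at each such scale. By Lemma 2, no wrong partition is returned. At $t_1$ we have $t_1\lambda_{t_1}\ge C_0/4$, so $\Phi(y)\ge2C_1/t_1$. By Lemma 2, $P(y)$ is then the unique maximizer, and it is accepted. ∎

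### A.4 Proof of Proposition 1

Put $m=n^y_{\min}$ and $p=\|\Omega\|_\infty\le\theta_{\max}$. The matrix with entries $\theta_{\max}B_{y_iz_j}$ dominates $\Omega$ entrywise, has norm at most $\kappa\sigma$, and repeats each row at least $m$ times. Hence the rows of $\Omega$ have norm at most $\kappa\sigma/\sqrt m$, and $\|c\|\le\kappa\sigma\sqrt{n_y}$.

The factorization of $\Omega$ gives $\sigma_K(\Omega)\ge\sigma$. It also gives $\|\Omega^\top x\|\ge\sigma\|x\|$ for $x$ constant on communities. Thus

$$\sqrt K\sigma\le\|\Omega\|_F\le p\sqrt{n_yn_z}\le\sqrt{\mu K}\,\kappa\sigma.\tag{8}$$

For $x\in\mathrm{span}(\mathbf 1_k,\mathbf 1_l)$ and $g=\Omega^\top x$,

$$\sum_jc_jg_j^2\le p\|x\|_1\|c\|\|g\|\le c_*\|g\|^2,\qquad c_*:=\kappa p\sqrt{2\tau_ymn_y}.$$

By Cauchy–Schwarz, $x^\top Sx\ge\|g\|^2/(c_*+t)\ge\sigma^2\|x\|^2/(c_*+t)$. Taking $x=\mathbf 1_k$ shows that

$$d_i\ge\frac{v_k}{\eta_y|\mathcal C_k|}\ge\frac{\sigma^2}{\eta_y(c_*+t)} .$$

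In the other direction, $d_i\le\min\{\sqrt{n_z},\|c\|/t\}\,\kappa\sigma/\sqrt m$. With $n_y/m\le\tau_yK$ and (8), this gives $(c_*+t)d_i\le3\kappa^2\sigma p\sqrt{\tau_yn_yn_z}$. Therefore $t\lambda_t\ge C_0$ for

$$t=3C_0\kappa^2p\sqrt{\tau_yn_yn_z}/\sigma\le3C_0\kappa^3\sqrt{\tau_y\mu K}.$$

Since $\gamma_t\le\eta_y/m$ and $\kappa^2\beta_y\ge\tau_y\beta_y\ge1$, the strengthened form of (2) gives $t\gamma_t\to0$. Finally,

$$\frac t{d_i}\le\frac{\eta_y(tc_*+t^2)}{\sigma^2}\le C\eta_y\kappa^4\tau_y\Big(\frac{\sqrt{\mu\beta_y}\,pn_y}{\sigma^2}+\frac{p^2n_yn_z}{\sigma^4}\Big).$$

The right side is $o(1/\log N)$, by (3) and $\mu\beta_y\ge1$. ∎

### A.5 Proofs of Corollaries 1 and 2

Corollary 1 is Theorem 1 for $A^\top$.

In Corollary 2, we have $c_j\asymp\bar d_z$ and $d_i\asymp\bar d_y\bar d_z/(\bar d_z+t)$. For $x\in\mathrm{span}(\mathbf 1_k,\mathbf 1_l)$, we have $\|\Omega^\top x\|^2\succeq s^2\bar d_y\bar d_z\|x\|^2$. Hence $\lambda_t\succeq s^2$ for every $t$. Also $\gamma_t\preceq\rho\|B\|_\infty/\bar d_z$. Apply Theorem 1 with $t$ a large multiple of $s^{-2}$. ∎

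### A.6 Auxiliary lemmas

Here $t\ge16$ and $t\gamma_t\le1$. Let $A_j$ and $\Omega_j$ denote the $j$th columns of $A$ and $\Omega$.

Define the event $\mathcal B_j=\{\hat c_j<c_j/2\}$ if $c_j>t$, and $\mathcal B_j=\emptyset$ otherwise. Outside $\mathcal B_j$, we have $\hat w_j\le2w_j$. Conditioning on an edge makes $\hat c_j$ stochastically larger, so Chernoff's bound gives

$$\mathbb P(\mathcal B_j\mid A_{ij}=1)\le e^{-c_j/8}\,\mathbf 1\{c_j>t\}.\tag{9}$$

For $c_j>t$, we shall also use $2c_jw_j\ge1$.

**Lemma 3.** For every $i$, we have $\sum_r|(\mathbb EW-S)_{ir}|\le3d_i/t$. With probability at least $1-2\Xi_t$,

$$\pm(W-S)\preceq\tfrac12S+9D/t .$$

*Proof.* Fix $i\ne r$. Put $c^+=\hat c_j+2-A_{ij}-A_{rj}$, which has the law of $\hat c_j$ given $A_{ij}=A_{rj}=1$. Its mean $e$ lies in $[c_j,c_j+2]$, and its variance is at most $c_j$. Moreover,

$$\mathbb E\frac1{c^++t}=\frac1{e+t}+\mathbb E\frac{(c^+-e)^2}{(e+t)^2(c^++t)} .$$

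Hence $|\mathbb E(c^++t)^{-1}-w_j|\le2w_j/t$, so $|\mathbb EW_{ir}-S_{ir}|\le2S_{ir}/t$. Together with $S_{ii}\le d_i/t$, this proves the first claim.

Write $W=\sum_jX_j$ with $X_j=\hat w_j\mathcal P_{\rm off}(A_jA_j^\top)$. These matrices are independent and have norm at most 1. Also

$$X_j^2=g(\hat c_j)\,\mathcal P_{\rm off}(A_jA_j^\top)+\hat w_j\,\mathrm{diag}(X_j\mathbf 1),\qquad g(x)=\frac{x-2}{(x+t)^2}.$$

The second terms have total expectation at most $\mathrm{diag}(\mathbb E\hat d)/t\preceq2D/t$.

The $(i,r)$ entry of the first term has mean $\Omega_{ij}\Omega_{rj}\,\mathbb Eg(c^+)$. Put $\bar g_j=\mathbb Eg(\hat c_j+2)\in[0,2w_j]$. Since $|g'(x)|\le(x+t)^{-2}$ for $x\ge2$,

$$|\mathbb Eg(c^+)-\bar g_j|\le\frac2t\,\mathbb E\frac1{c^++t}\le\frac{4w_j}t .$$

Now use $\mathcal P_{\rm off}(\Omega_j\Omega_j^\top)\preceq\Omega_j\Omega_j^\top$, and the row-sum bound for the error. This gives $\sum_j\mathbb EX_j^2\preceq2S+6D/t$.

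Apply (4) to $\pm X_j/4$, using $e^X-I\preceq X+X^2$ for $\|X\|\le1$. We obtain

$$\pm(W-\mathbb EW)\preceq\tfrac14(2S+6D/t)+4D/t .$$

Adding $\pm(\mathbb EW-S)\preceq3D/t$ completes the proof. ∎

**Lemma 4.** Fix $i\in\mathcal C_k$ and $x\in\mathbb R^{n_y}$. Each of the following holds with probability at least $1-2e^{-d_i/t}$:

$$|\hat d_i-d_i|\le\frac{Cd_i}{\sqrt t},\qquad |((W-S)x)_i|\le Cd_i\Big(\frac{\|x\|_S}{\sqrt{tv_k}}+\frac{\|x\|_\infty}t\Big).$$

*Proof.* By Lemma 3, the bias of $(Wx)_i$ is at most $3d_i\|x\|_\infty/t$. The independent summands

$$(X_jx)_i=A_{ij}\hat w_j\sum_{r\ne i}A_{rj}x_r$$

are bounded by $\|x\|_\infty$. For $x=\mathbf 1$ they lie in $[0,1]$, so their total second moment is at most $2d_i$. For general $x$, split according to $\mathcal B_j$ and use (9):

$$\mathbb E(X_jx)_i^2\le4w_j^2\Omega_{ij}\big(2(\Omega_j^\top x)^2+3c_j\|x\|_\infty^2\big)+\frac{16}t\,\Omega_{ij}c_jw_j\|x\|_\infty^2 .$$

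By (5), $\Omega_{ij}w_j\le d_i/v_k$. So the sum over $j$ is at most $8d_i\|x\|_S^2/v_k+28d_i\|x\|_\infty^2/t$. Apply Bernstein's inequality with $u=d_i/t$. ∎

## Appendix B. Technical proofs for Section 3

### B.1 Proof of Theorem 2

Let $\mathbb P$ be the joint law of $(\xi,A)$, with $\zeta$ integrated out. Let $\xi^{(i)}$ be $\xi$ with its $i$th sign reversed. Let $\mathbb Q_i$ be the law of $(\xi,A)$ when $A$ is generated from $\xi^{(i)}$.

The pair $(\xi,A_{-i})$, where $A_{-i}$ omits row $i$, has the same law under $\mathbb P$ and $\mathbb Q_i$. Given this pair, the $A_{ij}$ are independent. Their means under the two laws are $\bar\Omega_{ij}(1\pm s\xi_im_j)$, where $m_j=\mathbb E[\zeta_j\mid\xi,A_{-i}]$. The bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q_i)\le32s^2\sum_j\bar\Omega_{ij}\,\mathbb Em_j^2 .$$

By Pinsker's inequality, $\mathbb Em_j^2\le2I(\zeta_j;A_{-i}\mid\xi)$. Only column $j$ is informative about $\zeta_j$. Comparing its conditional law with $\prod_r\mathrm{Ber}(\bar\Omega_{rj})$ bounds this mutual information by $2s^2\bar c_j$. Since also $m_j^2\le1$, we get $\mathrm{KL}(\mathbb P\|\mathbb Q_i)\le128J_i$.

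Let $G$ be the event that the estimator outputs the partition defined by $(y,\xi)$. Suppose that $\mathbb P(G)\ge1/2$. Data processing gives

$$128J_i\ge\tfrac12\log\frac1{\mathbb Q_i(G)}-\log2,$$

that is, $\mathbb Q_i(G)\ge\frac14e^{-256J_i}$.

By symmetry of the prior, $\mathbb Q_i(G)$ is the $\mathbb P$-probability of outputting the partition defined by $(y,\xi^{(i)})$. Each base community has at least three nodes, so these partitions differ from one another and from the true one. Hence $\mathbb P(G^c)\ge\sum_i\mathbb Q_i(G)$. ∎

### B.2 Proof of Corollary 3

The lower bound is Theorem 2. For the upper bound, take $t=27C_0/s^2$, and let $\bar d_i$ be the effective degrees of the base model. The entries of $\Omega$ are between $1/2$ and $3/2$ times those of $\bar\Omega$. Hence $d_i/t\asymp\bar d_i/t\asymp J_i$, and $t\gamma_t\le3t\pi\le1$.

Consider one base block. Give its rows the weights $\theta_y(i)$ and its columns the weights $\theta_z(j)^2/(\bar c_j+t)$. A row has a share of at most $\pi$ of the total row weight. For any row $i$ in the block, column $j$ has share $\bar\Omega_{ij}\bar c_j/((\bar c_j+t)\bar d_i)\le1/\bar d_i$ of the total column weight. By Hoeffding's inequality, both totals are split by the signs in a ratio between $1/3$ and $3$, except with probability $2e^{-1/(8\pi)}+2e^{-\bar d_i/8}$.

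Let $\vartheta_\pm$ be the two row weights. Let $\varphi_\pm$ be the two sums of $\theta_z(j)^2w_j$, whose ratio then lies between $1/9$ and $9$. The matrix $\left(\begin{smallmatrix}1+s&1-s\\1-s&1+s\end{smallmatrix}\right)$ has least singular value $2s$ and row sums $2$. So, for $x$ equal to $x_\pm$ on the two halves of the block and zero elsewhere,

$$x^\top Sx\ge4s^2\min\varphi_\pm\sum_\pm\vartheta_\pm^2x_\pm^2,\qquad x^\top Dx\le4\max\varphi_\pm\max\vartheta_\pm\sum_\pm\vartheta_\pm x_\pm^2 .$$

Since $S$ is block diagonal, $\lambda_t\ge s^2/27$ when all blocks are balanced in this way. Apply Theorem 1 conditionally on the signs. ∎

### B.3 Proof of Theorem 3

Write $\lambda=\lambda_t^*$, $v_{\min}=\nu v$ and $H=S+D/t$. The constants $C$ do not depend on $C_2$, which we take large. By (5), $S_{ii}\le d_i^2/v_k\le d_i/t$ for $i\in\mathcal C_k$, so $t\gamma_t\le1$.

Let $\mathcal G$ be the event on which the conclusions of Lemma 3 and of Lemma 5 below hold, and $|\hat d_i/d_i-1|\le C/\sqrt t\le1/4$ for all $i$. Then $\mathbb P(\mathcal G^c)\le6\Xi_t$.

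**Step 1: bounds on $\mathcal G$.** Apply Lemma 3 to vectors that are constant on communities. This shows that the $K$ largest eigenvalues of $\hat L$ are at least $\lambda/4$. Let $f$ be a column of $\hat D^{-1/2}\hat U$. Then

$$Wf=\alpha\hat Df,\qquad \lambda/4\le\alpha\le1,\qquad \|f\|_{\hat D}=1,\qquad \|f\|_H^2\le C\alpha,$$

where the last bound again follows from Lemma 3.

Fix $i\in\mathcal C_k$, and let $x$ be arbitrary. We have $|(W\bar x)_i|\le\hat d_i\|x\|_D/\sqrt{v_{\min}}$. Since $S(x-\bar x)=0$ and $\pm(W-S)\preceq9H$, we also have

$$|(W(x-\bar x))_i|\le9\sqrt{H_{ii}}\,\|x-\bar x\|_H\le C\sqrt{d_i}\,\|x\|_D/t .$$

As $d_i\le v_{\min}/t^2$, it follows that

$$|(Wx)_i|\le C\|x\|_b,\qquad \|x\|_b:=\sqrt{d_i}\,\|x\|_D/t.\tag{10}$$

Define

$$h_j(x)=\frac{\sum_{r\ne i}A_{rj}x_r}{\hat c_j-A_{ij}+1+t},\qquad T(x)=\sum_j\Omega_{ij}h_j(x),\qquad \Lambda(x)=\sum_j(A_{ij}-\Omega_{ij})h_j(x).$$

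Then $(Wx)_i=T(x)+\Lambda(x)$, and $h_j$ depends only on $A_{-i}$. By (5), Lemma 5 and $d_i\le v(\nu/t)^2$,

$$|T(x)|\le\frac{d_i}{v_k}\sum_r\delta_r|x_r|\le\frac{Cd_i\sqrt v}{v_k}\|x\|_D\le C\|x\|_b .$$

Hence $|\Lambda(x)|\le C\|x\|_b$ for all $x$.

**Step 2: leaving out row $i$.** Let $W'$ be computed like $W$, after setting row $i$ of $A$ to zero. Put $\tilde d_r=\max\{(W'\mathbf 1)_r,d_r/2\}$ and $\tilde D=\mathrm{diag}(\tilde d)$. Let $\mathcal V$ be spanned by $K$ leading generalized eigenvectors of $(W',\tilde D)$. This space depends only on $A_{-i}$.

Removing row $i$ increases the weight of an adjacent column by $\hat w_j/(\hat c_j-1+t)$. Therefore, on $\mathcal G$ and for $r,r'\ne i$,

$$0\le(W'-W)_{rr'}\le\frac{W_{rr'}}t,\qquad \sum_{r'\ne i}(W'-W)_{rr'}\le W_{ir},\qquad 0\le\hat d_r-\tilde d_r\le W_{ir}.\tag{11}$$

Also $D/2\preceq\tilde D\preceq2D$. Write $x^0$ for $x$ with its $i$th entry set to zero. By the first bound in (11) and Lemma 3,

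$$x^\top W'x\le\tfrac32\|x^0\|_S^2+(C/t)\|x\|_{\tilde D}^2 .$$

Since $S$ has rank at most $K$, all generalized eigenvalues after the $K$th are at most $C/t\le\alpha/2$.

By (11), the vector $(\alpha\tilde D-W')f^0$ has $r$th entry at most $3W_{ir}\|f\|_\infty$ in absolute value, and its $i$th entry is zero. By (10), its $\tilde D^{-1}$-norm is at most $C\sqrt{d_i}\|f\|_\infty/t$. Expanding $f^0$ in the generalized eigenbasis now gives

$$\min_{\phi\in\mathcal V}\|f^0-\phi\|_b\le\frac{Cd_i\|f\|_\infty}{t^2\alpha}\le\frac{Cd_i\|f\|_\infty}t.\tag{12}$$

**Step 3: a uniform bound for $\Lambda$.** Define the norms

$$\|x\|_a=\Big(\frac{d_i}t\sum_j\Omega_{ij}h_j(x)^2\Big)^{1/2}+\frac{d_i}t\|x\|_\infty,\qquad \|\phi\|_*=\min_x\{\|x\|_a+\|\phi-x\|_b\}.$$

Both depend only on $A_{-i}$. Choose a $1/2$-net of the unit sphere of $(\mathcal V,\|\cdot\|_*)$ with at most $5^K$ points, and a minimizing $x$ for each point.

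Apply Bernstein's inequality conditionally on $A_{-i}$. With probability at least $1-2\cdot5^Ke^{-d_i/t}$, all these minimizers satisfy $|\Lambda(x)|\le2\|x\|_a$. On the intersection of this event with $\mathcal G$, Step 1 gives $|\Lambda|\le C$ on the net. Hence $|\Lambda(\phi)|\le C\|\phi\|_*$ on all of $\mathcal V$. Using Step 1 once more, we get, for every $x$,

$$|\Lambda(x)|\le C\Big(\|x\|_a+\min_{\phi\in\mathcal V}\|x-\phi\|_b\Big).\tag{13}$$

From now on, assume $\mathcal G$ and (13) for all $i$. This has probability at least $1-3\cdot5^K\Xi_t$.

**Step 4: entries of the eigenvectors.** Since $|h_j(f^0)|\le\hat w_j|A_j^\top f^0|$, equation (5) and Lemma 5 give

$$\sum_j\Omega_{ij}h_j(f^0)^2\le\frac{Cd_i}{v_k}\|f^0\|_H^2\le\frac{Cd_i}{v_k}\Big(\alpha+\frac{d_i}t\|f\|_\infty^2\Big).$$

With (12), (13) and $d_i\le v_k$, this yields

$$|\Lambda(f^0)|\le Cd_i\Big(\sqrt{\frac\alpha{tv_k}}+\frac{\|f\|_\infty}t\Big).$$

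Put $\chi_k=\sum_j(p_k^\top\Omega_j)\hat w_jA_j^\top f$, which depends on $i$ only through $k$. Considering the two values of $A_{ij}$ shows that

$$|h_j(f^0)-\hat w_jA_j^\top f|\le\|f\|_\infty\hat w_j(A_{ij}+\hat c_j/t).$$

Hence, by Lemma 1(a) and Lemma 5,

$$\Big|\frac{T(f^0)}{d_i}-\chi_k\Big|\le\frac{\|f\|_\infty}{v_k}\Big(\delta_i+\frac1t\sum_r\delta_r\Big)\le\frac{C\|f\|_\infty}{\nu t}.$$

Now $\alpha\hat d_if_i=T(f^0)+\Lambda(f^0)$. Put $\varepsilon=(t\lambda)^{-1/2}\le\nu/\sqrt{C_2}$. Dividing by $\alpha d_i$ and using $|\hat d_i/d_i-1|\le C\varepsilon$, we obtain

$$\Delta:=\max_i|f_i-\chi_{y_i}/\alpha|\le C\varepsilon\big(v_{\min}^{-1/2}+\|f\|_\infty\big).$$

As $\|f\|_{\hat D}=1$, every community contains a node with $|f_i|\le2v_{\min}^{-1/2}$. So $\|f\|_\infty\le2v_{\min}^{-1/2}+2\Delta$, and therefore $\Delta\le C\varepsilon v_{\min}^{-1/2}$.

**Step 5: clustering.** Let $\hat v=\sum_i\hat d_i$. By Step 4, there is a $K\times K$ matrix $G$ such that row $i$ of $\hat D^{-1/2}\hat U$ is within

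$$\varrho=C\varepsilon\sqrt{K/v_{\min}}$$

of row $y_i$ of $G$. Since $K\le1/\nu$, we have $\varrho\sqrt{\hat v}\le C\varepsilon/\nu\le1/20$.

The columns of $\hat U$ are orthonormal, so $\mathrm{diag}(\hat v_k^{1/2})G$ has least singular value at least $19/20$. Distinct rows of $G$ are therefore at distance at least

$$\tfrac{19}{20}\sqrt{1/\hat v_k+1/\hat v_l}\ge1.9/\sqrt{\hat v}>4\varrho .$$

Distances within communities are at most $2\varrho$, and distances between communities exceed $2\varrho$. Thus single linkage returns the true partition. ∎

### B.4 An auxiliary lemma

**Lemma 5.** Let $t\ge16$. With probability at least $1-2\Xi_t$,

$$\delta_i:=\sum_jc_j\hat w_jA_{ij}\le10d_i\ \text{ for all }i,\qquad \sum_jc_j\hat w_j^2A_jA_j^\top\preceq46\,(S+D/t).$$

*Proof.* Outside $\mathcal B_j$, we have $c_j\hat w_j\le2c_jw_j\le2$. We always have $c_j\hat w_j\le c_j/t$. Using $e^x-1\le3.2x$ on $[0,2]$ and (9),

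$$\mathbb E\big(e^{c_j\hat w_jA_{ij}}-1\big)\le\Omega_{ij}\big(6.4c_jw_j+e^{c_j/t-c_j/8}\mathbf 1\{c_j>t\}\big)\le9\Omega_{ij}c_jw_j .$$

Hence $\mathbb Ee^{\delta_i}\le e^{9d_i}$, and $\mathbb P(\delta_i>10d_i)\le e^{-d_i}$.

Let $Q_j=c_j\hat w_j^2A_jA_j^\top$, whose norm is at most $c_j\hat w_j$. Outside $\mathcal B_j$, we have $e^{Q_j}-I\preceq13c_jw_j^2A_jA_j^\top$. On $\mathcal B_j$, we have $e^{Q_j}-I\preceq e^{c_j/t}\mathrm{diag}(A_j)$. Now use $\mathbb EA_jA_j^\top\preceq\Omega_j\Omega_j^\top+\mathrm{diag}(\Omega_j)$ and (9), together with $e^{-c_j/16}\le32c_jw_j/t$ for $c_j>t$. This gives

$$\mathbb E(e^{Q_j}-I)\preceq13w_j\Omega_j\Omega_j^\top+\frac{45}t\,c_jw_j\,\mathrm{diag}(\Omega_j).$$

Sum over $j$ and apply (4). ∎
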